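# How Fast Must the Batch Grow in Stochastic Frank-Wolfe Variants?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Iyengar and Zhou proved that the Away-step and Pairwise Stochastic Frank-Wolfe algorithms (ASFW and PSFW) converge linearly when the batch size grows geometrically. We determine, for every instance, how slowly it may grow. For linear convergence in expectation there are exactly three answers: constant, linear and geometric. The corresponding numbers of stochastic gradients are $O(\log(1/\epsilon))$, $O(\log^2(1/\epsilon))$ and $O(1/\epsilon)$. In the middle case, almost sure linear convergence needs only logarithmic growth, and ASFW passes from non-convergence to linear convergence at an explicit multiple of $\log k$. Under interpolation, we also find the worst-case order of the batch size that preserves the deterministic rate guarantee for away steps. Smaller batches can destroy convergence even on noiseless least squares problems.

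## 1 Introduction

**Motivation.** The algorithms of Goldfarb, Iyengar and Zhou [1] minimize a strongly convex function over a polytope with $O(\log(1/\epsilon))$ linear optimizations. The price is a batch size that grows geometrically. Their analysis compares the true problem with an ancillary problem defined by each batch, and deduces almost sure linear convergence from linear convergence in expectation. This suggests two questions. Which batch schedules give linear convergence on a given instance? Do the two modes of convergence need the same schedules?

**Contribution.** We answer both questions for the unmodified algorithms. Let $q(m)$ be the probability that the true minimizer fails to solve the ancillary problem of a batch of size $m$. This function behaves in one of three ways, and its behavior determines the growth that is necessary and sufficient (Theorem 1 and Table 1).

| Type | $q(m)$ | Batch for linear rate in expectation | Batch for almost sure linear rate | Stochastic gradients |
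|---|---|---|---|---|
| I | $0$ | constant | constant | $O(\log(1/\epsilon))$ |
| II | $e^{-(J+o(1))m}$ | order $k$ | order $\log k$ | $O(\log^2(1/\epsilon))$ |
| III | $\ge 1/2-o(1)$ | geometric | geometric | $O(1/\epsilon)$ |

*Table 1: The slowest admissible batch growth for ASFW and PSFW. The last column is the cost of expected error $\epsilon$. Every row uses $O(\log(1/\epsilon))$ linear optimizations.*

We then ask how large the constant batch must be when all sample gradients agree at the minimizer. For ASFW to keep its deterministic rate guarantee, the worst-case answer has order $(L/\sigma)(D/\delta)^2$ (Theorems 2 and 3). Here $L/\sigma$ is the condition number, $D$ is the diameter and $\delta$ is the pyramidal width. Below a constant multiple of $L/\sigma$, convergence itself can fail (Theorem 4).

**Related Work.** Linear rates with exact gradients are proved in [2, 3, 4]. For ASFW, [1] gives $O(\epsilon^{-4\eta})$ stochastic gradients, where the formula given there for $\eta$ yields $\eta>1$. The survey [5, §4.1.3] records $O(\epsilon^{-4}\log^6(1/\epsilon))$. For PSFW, the exponent in [1] is factorial in the number of vertices. An away-step method for general expectations, with batches large enough to make the gradients accurate, is analyzed in [6].

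Other projection-free methods use $O(1/\epsilon)$ samples up to logarithms, but with a comparable number of linear optimizations [7, 8, 9]. For convex problems under interpolation, [10] obtains $O(\epsilon^{-1.5})$ samples with growing batches. A fixed-batch failure of a Frank-Wolfe-type method under non-vanishing noise appears in [11]. To our knowledge, neither instance-wise necessary and sufficient schedules nor polylogarithmic sample bounds were known for ASFW and PSFW.

For gradient methods, sample growth is studied in [12, 13], necessary conditions for linear convergence in [14], and the critical batch size under interpolation in [15]. We borrow three further ideas. Sample average problems can be exact with exponentially high probability [16]. Drop steps identify the exposed face [2, 17]. A fixed gradient permits only boundedly many maximal steps [18].

**Problem description.** We consider
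$$\min_{x\in\mathcal P}\ F(x)=\mathbb E f_\xi(x),$$
where $\mathcal P$ is a polytope with vertex set $V$, $N=|V|\ge2$, and diameter $D$. The function $F$ is $\sigma$-strongly convex, with minimizer $x^*$ over $\mathcal P$. Each $f_\xi$ is convex on the ambient Euclidean space and has an $L_\xi$-Lipschitz gradient, where $\sigma\le L_\xi\le L$. We assume $\|\nabla f_\xi(x^*)\|\le B$, so $H=B+LD$ bounds all gradients on $\mathcal P$. These assumptions cover the finite sums of [1].

## 2 The Stochastic Frank-Wolfe Variants

The batch sizes $m_1\le m_2\le\cdots$ are deterministic. Both algorithms start at a vertex and maintain a representation $x_k=\sum_{v\in U_k}\mu_v v$ with positive weights that sum to one. Ties are broken by any fixed rule.

**Algorithm 1 (ASFW and PSFW [1]).** At iteration $k$:

1. Draw $m_k$ independent samples. Let $\hat F_k$ and $\hat L_k$ be the batch averages of $f_\xi$ and $L_\xi$, and set $g_k=\nabla\hat F_k(x_k)$.
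2. Find $p_k\in\arg\min_{v\in V}\langle g_k,v\rangle$ and $u_k\in\arg\max_{v\in U_k}\langle g_k,v\rangle$.
3. Choose a direction.
   - ASFW: if $\langle g_k,x_k-p_k\rangle\ge\langle g_k,u_k-x_k\rangle$, take the Frank-Wolfe direction $d_k=p_k-x_k$ with $\gamma_{\max}=1$. Otherwise take the away direction $d_k=x_k-u_k$ with $\gamma_{\max}=\mu_{u_k}/(1-\mu_{u_k})$.
   - PSFW: take $d_k=p_k-u_k$ with $\gamma_{\max}=\mu_{u_k}$.
4. Set $\gamma_k=\min\{-\langle g_k,d_k\rangle/(\hat L_k\|d_k\|^2),\gamma_{\max}\}$, or $\gamma_k=0$ if $d_k=0$. Put $x_{k+1}=x_k+\gamma_kd_k$ and update the weights accordingly.

An away or pairwise step with $\gamma_k=\gamma_{\max}$ is called *blocked*. This covers drop and swap steps, and it removes $u_k$ from the active set. A Frank-Wolfe step with $\gamma_k=1$ is *full*. All other steps are *interior*.

Write $h_k=F(x_k)-F(x^*)$. Convergence is *linear in expectation* if $\limsup(\mathbb Eh_k)^{1/k}<1$. It is *linear almost surely* if $\limsup h_k^{1/k}<1$ with probability one. The first property implies the second by Markov's inequality and the Borel-Cantelli lemma, as observed in [1].

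## 3 Convergence Proof

We first classify the instances, then establish the lemmas needed for the main theorem. In this section, $c$ and $C$ are positive constants that depend only on the instance.

Put $a=\nabla F(x^*)$ and $\hat a_k=\nabla\hat F_k(x^*)$, and define
$$s_\xi(v)=\langle\nabla f_\xi(x^*),v-x^*\rangle,\qquad s(v)=\langle a,v-x^*\rangle,\qquad \hat s_k(v)=\langle\hat a_k,v-x^*\rangle .$$
Optimality gives $s\ge0$ on $\mathcal P$. Let $V_0=\{v\in V:s(v)=0\}$ and $V_+=V\setminus V_0$. The face $Q=\operatorname{conv}V_0$ contains $x^*$.

Call batch $k$ *exact* if $x^*$ minimizes $\hat F_k$ over $\mathcal P$, that is, if $\hat s_k\ge0$ on $V$. Thus $q(m)$ is the probability that a batch of size $m$ is not exact.

**Definition.** An instance has

- *type I* if $s_\xi\ge0$ on $V$ almost surely;
- *type II* if it does not have type I, but $s_\xi=0$ on $V_0$ almost surely;
- *type III* otherwise.

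Type I says that almost all $f_\xi$ share the constrained minimizer $x^*$. It also implies $s_\xi=0$ on $V_0$, because a nonnegative variable with mean zero vanishes.

**Lemma 1.** *For type I, $q\equiv0$. For type III, $\liminf q(m)\ge1/2$. For type II, the limit $J=-\lim m^{-1}\log q(m)$ exists in $(0,\infty)$, and $q(m)\le Ne^{-Jm}$. In that case, for each $J'>J$ there is $t>0$ such that a batch of any sufficiently large size $m$ satisfies $\mathbb P(\min_V\hat s\le-t)\ge e^{-J'm}$.*

*Proof.* The first claim is immediate. The second follows from the central limit theorem at a vertex of $V_0$ where $s_\xi$ has positive variance.

For type II, let $J$ be the infimum of $-m^{-1}\log\mathbb P(\hat s(v)<0)$ over $v\in V_+$ and batch sizes $m$. It is finite because the type is not I, and positive by Hoeffding's inequality. A union bound gives $q(m)\le Ne^{-Jm}$.

Given $J'>J$, choose $v$, a size $l$ and $t>0$ such that a batch of size $l$ has $\hat s(v)\le-2t$ with probability at least $e^{-J'l}$. Split a batch of size $m$ into groups of size $l$ and a remainder. With probability at least $e^{-J'm}$, every group has mean at most $-2t$. Since $|s_\xi(v)|\le BD$, this gives $\hat s(v)\le-t$ for large $m$. The two bounds also identify the limit. ∎

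Let $\delta\in(0,D]$ be the least distance between a nonempty proper face of $\mathcal P$ and the convex hull of the remaining vertices. It equals the pyramidal width of [3]. We quote the following from [4, equation (1) and Theorems 1–2].

**Lemma 2.** *Let $x$ be a convex combination of $U\subset V$ with positive weights. For every $y\in\mathcal P\setminus\{x\}$ and every vector $g$,*
$$\max_{u\in U,\,v\in V}\langle g,u-v\rangle\ge\delta\,\frac{\langle g,x-y\rangle}{\|x-y\|}.$$

We use the notation
$$r_k=\|x_k-x^*\|,\quad \Delta_k=x_{k+1}-x_k,\quad A_k=-\langle g_k,\Delta_k\rangle,\quad G_k=\langle g_k,u_k-p_k\rangle,$$
$$\bar L=\mathbb EL_\xi,\quad e_k=g_k-\nabla F(x_k),\quad \omega_k=\|e_k\|+|\hat L_k-\bar L|\,\|\Delta_k\|.$$
Let $\mathbb E_k$ denote expectation given the batches before iteration $k$. We have $\frac\sigma2r_k^2\le h_k\le Hr_k$. Since $\|g_k-\hat a_k\|\le Lr_k$, we also have
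$$|\langle g_k,v-x_k\rangle-\hat s_k(v)|\le Hr_k\qquad(v\in V).\tag{1}$$

**Lemma 3.** *Both algorithms satisfy the following.*

*(a) $\hat L_k\|\Delta_k\|^2\le A_k$ and $h_{k+1}\le h_k-A_k/4+\omega_k^2/\hat L_k$.*

*(b) $\sigma h_k\le G_k^2/\delta^2+\omega_k^2$.*

*(c) An interior step has $A_k\ge G_k^2/(4LD^2)$. A full step has $A_k\ge h_k-\omega_k^2/\sigma$.*

*(d) An unblocked step has $\|\Delta_k\|\ge G_k/(2H)$.*

*Proof.* The first inequality in (a) follows from the step rule. Since $\nabla F$ is $\bar L$-Lipschitz,
$$h_{k+1}\le h_k-A_k+\tfrac12\hat L_k\|\Delta_k\|^2+\omega_k\|\Delta_k\|\le h_k-A_k+\tfrac34\hat L_k\|\Delta_k\|^2+\omega_k^2/\hat L_k,$$
which proves (a). Strong convexity gives
$$\langle g_k,x_k-x^*\rangle\ge h_k+\tfrac\sigma2r_k^2-\omega_kr_k.\tag{2}$$
The right side is at least $r_k(\sqrt{2\sigma h_k}-\omega_k)$. Lemma 2 therefore yields $\sqrt{2\sigma h_k}\le G_k/\delta+\omega_k$, and (b) follows.

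The choice of direction ensures $-\langle g_k,d_k\rangle\ge G_k/2$. For an interior step, substituting $\gamma_k$ gives (c) and $\|\Delta_k\|\ge G_k/(2LD)$, hence (d). For a full step, $A_k=\langle g_k,x_k-p_k\rangle\ge\langle g_k,x_k-x^*\rangle$, so (2) gives (c). In that case (d) follows from $H\|\Delta_k\|\ge A_k\ge G_k/2$. ∎

The next lemma treats drop and swap steps together. It does not require consecutive steps to decrease the same function.

**Lemma 4.** *Suppose $\Lambda\subset V$ contains $p_j$ for all $k\le j<k+N$. Then for some such $j$, either $u_j\in\Lambda$ or step $j$ is unblocked.*

*Proof.* Otherwise $|U_j\setminus\Lambda|$ decreases at each of the $N$ steps, although it starts at $N-1$ or less. ∎

**Lemma 5.** *There is $\theta\in(0,1)$ such that, on every sample path,*
$$h_{k+N}\le\theta h_k+C\sum_{j=k}^{k+N-1}\omega_j^2.$$
*If $U_j\cup\{p_j\}\subset V_0$ during these steps, then $e_j$ may be replaced in $\omega_j$ by $\Pi e_j$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(Q-x^*)$.*

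*Proof.* Let $S=\sum A_j$ and $E=\sum\omega_j^2$, with sums over these $N$ steps. By Lemma 3(a),
$$t:=\max_j\|g_j-\nabla F(x_k)\|\le\sqrt E+L\sqrt{NS/\sigma}.$$
Let $\Lambda$ consist of the vertices at which $\langle\nabla F(x_k),\cdot\rangle$ is within $Dt$ of its minimum over $V$. It contains every $p_j$. Take $j$ from Lemma 4.

If $u_j\in\Lambda$, then $G_j\le2Dt$. If step $j$ is interior, then $G_j^2\le4LD^2S$. In both cases Lemma 3(b) gives $h_j\le C(S+E)$. For a full step, Lemma 3(c) gives the same bound.

Summing Lemma 3(a) shows that
$$h_{k+N}\le h_j+E/\sigma,\qquad S\le4(h_k-h_{k+N})+4E/\sigma.$$
Thus $h_{k+N}\le C_1(h_k-h_{k+N})+C_2E$, and we take $\theta=C_1/(1+C_1)$.

For the last claim, $g_j$ and $\nabla F(x_j)+\Pi e_j$ have the same inner product with every difference of points of $Q$. The steps are therefore steps of the algorithm on $Q$, driven by the latter vectors. Lemma 3(a)–(c) holds for arbitrary driving vectors, so the argument applies on $Q$. We take the larger of the two sets of constants. If $Q$ is a point, the claim is trivial. ∎

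An exact batch can push the iterate off $Q$, raising $h_k$ from order $r_k^2$ to order $r_k$. For types I and II we therefore track distances.

**Lemma 6.** *For types I and II there are $K\ge1$ and $\bar r,\bar\eta>0$ with the following properties.*

*(a) If batch $k$ is exact, then $\|\Delta_k\|\le Kr_k$ and $r_{k+1}\le Kr_k$.*

*(b) If $\|\hat a_k-a\|\le\bar\eta$, then batch $k$ is exact. If also $r_k\le\bar r$, then $p_k\in V_0$, and the step removes an active vertex of $V_+$ whenever there is one.*

*Proof.* (a) It suffices to prove $\|\Delta_k\|\le Cr_k$. Since $\|\Delta_k\|\le D$, we may assume that $r_k$ is small.

For an away or pairwise step with $u_k\in V_+$, we have $\mu_{u_k}s(u_k)\le s(x_k)\le Br_k$. Hence $\gamma_{\max}\le Cr_k$, which suffices.

For any other step, (1) gives $-\langle g_k,d_k\rangle\le2Hr_k$, because $\hat s_k\ge0$ on $V$ and $\hat s_k=0$ on $V_0$. A nonzero step thus has $\|\Delta_k\|\le2Hr_k/(\sigma\|d_k\|)$. Moreover $\|d_k\|\ge c$, unless $x^*$ is a vertex and $d_k=\pm(x^*-x_k)$. A Frank-Wolfe step toward $x^*$ has length at most $r_k$. An away step from $x^*$ is never chosen, since
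$$\langle g_k,x^*-x_k\rangle\le\hat F_k(x^*)-\hat F_k(x_k)\le0.$$

(b) We may assume $V_+\ne\emptyset$. Put $s_+=\min_{V_+}s$, and choose $\bar r,\bar\eta$ so that $H\bar r+D\bar\eta\le s_+/4$ and $K\bar r<s_+/(4H)$. Exactness follows at once.

If $r_k\le\bar r$, then (1) shows that $\langle g_k,v-x_k\rangle$ is within $s_+/4$ of $s(v)$ for all $v\in V$. Hence $p_k\in V_0$. If $U_k$ meets $V_+$, then $u_k\in V_+$, ASFW chooses the away direction, and $G_k\ge s_+/2$. By Lemma 3(d), an unblocked step would contradict (a). ∎

Call batch $k$ *$\eta$-accurate* if
$$\|\hat a_k-a\|\le\eta,\qquad|\hat L_k-\bar L|\le\eta,\qquad\|e_k-(\hat a_k-a)\|\le\eta r_k.$$
The three quantities have conditional second moments at most $B^2/m_k$, $L^2/m_k$ and $L^2r_k^2/m_k$. By Chebyshev's inequality, accuracy fails with conditional probability at most $(B^2+2L^2)/(\eta^2m_k)$.

**Lemma 7.** *For types I and II there are $T$ and $\eta>0$ such that $r_{k+T}\le r_k/4$ whenever batches $k,\dots,k+T-1$ are $\eta$-accurate.*

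*Proof.* Take $\eta\le\bar\eta$, so that these batches are exact. Choose an integer $i$ with $\theta^iLK^{2N}\le\sigma/32$. Put $T_1=(i+1)N$ and $\tilde r=\bar rK^{-T_1}$.

First suppose $r_k\le\tilde r$. By Lemma 6(a), $r_j\le K^{j-k}r_k\le\bar r$ during the next $T_1$ steps. By Lemma 6(b), after the first $N$ of them we have $U_j\cup\{p_j\}\subset V_0$.

On $Q$ we have $h_j\le\frac L2r_j^2$. Also $\Pi(\hat a_j-a)=0$, so the projected version of $\omega_j$ is at most $(1+K)\eta r_j$. Applying Lemma 5 $i$ times gives
$$\tfrac\sigma2r_{k+T_1}^2\le\left(\tfrac L2\theta^iK^{2N}+C\eta^2K^{2T_1}\right)r_k^2\le\tfrac\sigma{32}r_k^2$$
for small $\eta$. By repetition, the claim holds in this case for every positive multiple $T$ of $T_1$.

Now suppose $r_k>\tilde r$. Accuracy gives $\omega_j\le(1+2D)\eta$. Lemma 5 then yields $h_{k+T}\le\theta^{T/N}HD+C\eta^2$, with $C$ independent of $T$. Choose a large multiple $T$ of $T_1$ and decrease $\eta$, so that $r_{k+T}\le\tilde r/4$. ∎

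For the lower bounds, one misleading batch is not enough, because a blocked step can be arbitrarily short. We use $N$ batches that mislead in the same direction.

**Lemma 8.** *There are events $\mathcal E_k$, determined by batches $k,\dots,k+N-1$, with the following properties.*

*(a) For types II and III, they can be chosen so that $\mathbb P(\mathcal E_k)\ge e^{-bm_{k+N}}$ for a constant $b>0$, and $\max_{k\le j\le k+N}r_j\ge c$ on $\mathcal E_k$.*

*(b) For type III with $m_k\to\infty$, they can be chosen so that, for large $k$, $\mathbb P(\mathcal E_k)\ge c$ and $\max_{k\le j\le k+N}r_j\ge c/\sqrt{m_{k+N}}$ on $\mathcal E_k$.*

*Proof.* Suppose that, for some $\Lambda\subset V$ and $t>0$, all $N$ batches satisfy
$$\hat s_j\le-t\ \text{ on }\Lambda,\qquad \hat s_j\ge\min_V\hat s_j+t\ \text{ on }V\setminus\Lambda.\tag{3}$$
We claim that $\max_jr_j\ge t/(6H)$. We may assume that all $r_j\le t/(3H)$. Then (1) gives $p_j\in\Lambda$, and $\langle g_j,v-x_j\rangle\le-2t/3$ for $v\in\Lambda$. Since $\langle g_j,u_j-x_j\rangle\ge0$, we obtain $u_j\notin\Lambda$ and $G_j\ge2t/3$. By Lemma 4, some step is unblocked. Its length is at least $t/(3H)$ by Lemma 3(d), which proves the claim.

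(a) The support of $(s_\xi(v))_{v\in V}$ contains a vector $z$ with a negative coordinate. Let $\Lambda=\arg\min z$. For small $t$, every vector in the open cube of radius $t$ about $z$ satisfies (3). One sample lies in this cube with positive probability. Let $\mathcal E_k$ be the event that all samples of all $N$ batches do. Their averages then lie in the cube as well.

(b) The vector $\sqrt{m_j}(\hat s_j(v))_{v\in V_0}$ converges in law to a centered Gaussian. Its support is a nonzero subspace, so it contains a vector $z$ with a negative coordinate. Choose $\Lambda\subset V_0$, $t$ and the cube as before.

For large $j$, the scaled vector lies in the cube with probability bounded away from zero. Also $\hat s_j\ge0$ on $V_+$ with probability tending to one. When both hold, (3) holds with $t/\sqrt{m_j}$ in place of $t$, and hence with $t/\sqrt{m_{k+N}}$. Independence of the batches completes the proof. ∎

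We can now prove the main result.

**Theorem 1.** *Run ASFW or PSFW with nondecreasing batch sizes.*

*(I) For type I, there is $\bar m$ such that convergence is linear in both senses whenever $\sup_km_k\ge\bar m$.*

*(II) For type II, convergence is linear in expectation if and only if $\liminf m_k/k>0$. Put $\tau=\liminf m_k/\log k$.*

- *If $\tau>1/J$, convergence is linear almost surely.*
- *There is $\tau_0>0$ such that $\mathbb P(x_k\to x^*)=0$ whenever $\tau<\tau_0$. For ASFW one can take $\tau_0=1/J$.*

*(III) For type III, each mode of linear convergence holds if and only if $\liminf(\log m_k)/k>0$.*

*Proof. Sufficiency for types I and II.* Take $T$ and $\eta$ from Lemma 7. Choose $\bar m$ so that
$$T(B^2+2L^2)/(\eta^2\bar m)\le K^{-T}/4.$$
A run of $T$ accurate batches multiplies $r_k$ by at most $1/4$. A run of $T$ exact batches multiplies it by at most $K^T$. Hence, when $m_k\ge\bar m$,
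$$\mathbb E_k\big[r_{k+T}\mathbf 1\{\text{batches }k,\dots,k+T-1\text{ are exact}\}\big]\le r_k/2.\tag{4}$$
It follows that
$$\mathbb Er_{k+T}\le\tfrac12\mathbb Er_k+D\sum_{j=k}^{k+T-1}q(m_j).$$
By Lemma 1, the sum vanishes for type I. For type II it decays geometrically if $\liminf m_k/k>0$. Since $h_k\le Hr_k$, convergence is linear in expectation in both cases.

Now take type II and $\tau>1/J$. Then $\sum_kq(m_k)<\infty$, so almost surely all batches from some index on are exact. Fix $l$ with $m_l\ge\bar m$, and let $Z_k$ indicate that batches $l,\dots,k-1$ are exact. By (4), $\mathbb E[Z_kr_k]\le2D\,2^{-(k-l)/T}$. Hence $\sum_k2^{k/(2T)}Z_kr_k<\infty$ almost surely. Taking the union over $l$ proves almost sure linear convergence.

*Sufficiency for type III.* We always have $\mathbb E\omega_j^2\le C/m_j$. Lemma 5 gives
$$\mathbb Eh_{k+N}\le\theta\,\mathbb Eh_k+C/m_k,\tag{5}$$
so geometric growth suffices.

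*Necessity for type II.* Lemma 8(a) gives $\sum_{j=k}^{k+N}\mathbb Eh_j\ge c\,e^{-bm_{k+N}}$. Linear convergence in expectation therefore forces $\liminf m_k/k>0$.

For the almost sure statements we use the following observation. Suppose events $\mathcal E_k$ depend only on batches $k,\dots,k+N$. Suppose also that $\mathbb P(\mathcal E_k)\ge\frac12e^{-b'm_{k+N}}$ for large $k$, where $b'>0$ and $b'\tau<1$. Then almost surely infinitely many of them occur.

Indeed, choose $\tau'>\tau$ with $b'\tau'<1$. There are arbitrarily large $n$ with $m_n\le\tau'\log n$. By monotonicity, the events $\mathcal E_{i(N+1)}$ that end by time $n$ have probabilities summing to at least $cn^{1-b'\tau'}$. These events are independent, so the second Borel-Cantelli lemma applies.

Together with Lemma 8(a), this proves non-convergence for $\tau<\tau_0:=1/b$. Both necessity arguments apply to type III as well.

*The sharp constant for ASFW.* Let $\tau<1/J$. Bounded schedules were just covered, so assume $m_k\to\infty$. Choose $J'>J$ with $J'\tau<1$, and take $t$ from Lemma 1. Let $\mathcal E_k$ be the event that
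$$\|\hat a_j-a\|\le\bar\eta\quad(k\le j<k+N)\qquad\text{and}\qquad\min_V\hat s_{k+N}\le-t.$$
For large $k$, its probability is at least $\frac12e^{-J'm_{k+N}}$. Thus infinitely many of these events occur.

Suppose that $r_j\to0$ on such a path. Consider a late occurrence of $\mathcal E_k$, and put $j=k+N$. Lemma 6(b) gives $U_j\subset V_0$, so by (1),
$$\langle g_j,u_j-x_j\rangle\le Hr_j,\qquad\langle g_j,x_j-p_j\rangle\ge t-Hr_j.$$
ASFW therefore takes a Frank-Wolfe step, which is unblocked. By Lemma 3(d), its length is at least $(t-Hr_j)/(2H)$. This contradicts $r_j\to0$.

*Necessity for type III.* We may again assume $m_k\to\infty$. If $\liminf(\log m_k)/k=0$, choose disjoint windows starting at indices $k_i$ with $\log m_{k_i+N}=o(k_i)$. Almost surely, infinitely many of the corresponding events in Lemma 8(b) occur. Hence $\limsup h_k^{1/k}=1$ almost surely, and both modes fail. ∎

**Corollary 1.** *With suitable schedules, both algorithms reach $\mathbb Eh_k\le\epsilon$ using $O(\log(1/\epsilon))$ linear optimizations and the numbers of stochastic gradients in Table 1.*

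*Proof.* Use $m_k=\lceil\bar m\rceil$ for type I and $m_k=k$ for type II. For type III, use $m_k=\lceil\beta^k\rceil$ with $1<\beta<\theta^{-1/N}$. Then (5) gives $\mathbb Eh_k=O(\beta^{-k})$, while $\sum_{j\le k}m_j=O(\beta^k)$. ∎

**Remark.** For type III, Lemma 8(b) gives $\max_{k\le j\le k+N}\mathbb Eh_j\ge c/m_{k+N}$ for large $k$, so this error bound has the right order. For type II, the schedule $m_k=\lceil\sqrt k\rceil$ gives linear convergence almost surely but not in expectation. The implication proved in [1] therefore has no converse for these algorithms.

**Remark.** If $V_0=\{x^*\}$, the type is I or II however large the noise is. This covers the $\ell_1$-constrained elastic net of [1] at every sufficiently small radius, provided $\nabla F(0)\neq0$ has a unique coordinate of largest magnitude.

## 4 The Critical Batch Size

In this section we run ASFW with a constant batch size $m$ and $L_\xi\equiv L$. We assume *interpolation*: $\nabla f_\xi(x^*)=\nabla F(x^*)$ almost surely. Such instances have type I. All constants are now absolute. Put
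$$\rho=\frac{\sigma\delta^2}{LD^2}.$$
With exact gradients, the guaranteed rate is $e^{-\Omega(\rho k)}$ [3, 4].

**Theorem 2.** *If $m\ge192/\rho$, then $\mathbb Eh_{k+1}\le h_1e^{-\rho k/64}$.*

*Proof.* Here $\omega_k=\|e_k\|$. Interpolation and the standard co-coercivity inequality give
$$\mathbb E_k\omega_k^2\le\frac1m\mathbb E_\xi\|\nabla f_\xi(x_k)-\nabla f_\xi(x^*)\|^2\le\frac{2L}m\big(h_k-s(x_k)\big)\le\frac{2Lh_k}m.$$
By Lemma 3(b) and (c), an unblocked step has $A_k\ge\frac\rho4(h_k-\omega_k^2/\sigma)$. Put $\lambda=1-\rho/16$. Lemma 3(a) then gives $h_{k+1}\le\lambda h_k+\frac{17}{16}\omega_k^2/L$ for unblocked steps, and $h_{k+1}\le h_k+\omega_k^2/L$ for blocked steps.

Let $n_k$ count the unblocked steps before iteration $k$, and set $W_k=\lambda^{-n_k}h_k$. In both cases,
$$W_{k+1}\le W_k+\tfrac{17}{15}\lambda^{-n_k}\omega_k^2/L,$$
so $\mathbb E_kW_{k+1}\le(1+3/m)W_k$.

A blocked step shrinks the active set, and any other step adds at most one vertex. As in [3], this gives $n_{k+1}\ge k/2$. Therefore
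$$\mathbb Eh_{k+1}\le\lambda^{k/2}(1+3/m)^kh_1\le h_1e^{-\rho k/64}.\qquad∎$$

The two examples below are noiseless least squares problems with $x^*=0$ and strongly convex samples. On both, projected stochastic gradient descent with one sample and step $1/L$ contracts the distance to $x^*$ at every iteration. Both proofs use $\|\Delta_k\|\le\|g_k\|/L$, which follows from Lemma 3(a).

### 4.1 Loss of the Rate

**Theorem 3.** *Let $\kappa\ge10$ and $R\ge24$. There are an interpolating instance with $L/\sigma=\kappa$ and $D/\delta=R$, and a starting vertex, such that for every $m\ge\kappa R$,*
$$\limsup_{k\to\infty}\frac{\log h_k}k\ge-C\rho\sqrt{m\rho}\qquad\text{almost surely.}$$

Since $1/\rho=\kappa R^2$, the conclusion of Theorem 2 fails for $\kappa R\le m\le c/\rho$. Its batch size is therefore optimal up to an absolute constant.

*Proof.* Put $L=10$, $\sigma=10/\kappa$ and $w=3/R\le1/8$. Let $\mathcal P$ have vertices $0$, $v_1=(2,w)$ and $v_2=(-1,w)$. Then $D=3$, $\delta=w$ and $\rho=\sigma w^2/90$. For $x=(y,z)$, define
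$$f_\xi(x)=\tfrac\sigma2\|x\|^2+\tfrac12\xi^2(y+\xi z)^2,$$
where $\xi=\pm1$ with probability $\sigma/2$ each, and $\xi=0$ otherwise. Start at $v_2$.

Let $n$ count the nonzero samples in a batch, let $\beta$ be the batch mean of $\xi$, and put $\alpha=\sigma+n/m$. The batch gradient is
$$g=(g_y,g_z)=(\alpha y+\beta z,\ \beta y+\alpha z),$$
with $|\beta|\le\alpha\le2$ and $\|g\|\le3\|x\|$. In particular, steps have length at most $0.3\|x\|$, and the iterate never reaches $0$. Moreover,
$$|y|\ge2z\quad\Longrightarrow\quad yg_y>0\ \text{ and }\ |g_z|\le3|g_y|.\tag{6}$$
We track the weight $\mu=(2z/w-y)/3$ of $v_2$. It can decrease only through an away step from $v_2$ or a Frank-Wolfe step toward $0$ or $v_1$.

*Away steps from $v_2$.* Such a step requires $\langle g,v_2-x\rangle>\max\{0,\langle g,x-v_1\rangle\}$. That is,
$$-g_y(1+y)+g_z(w-z)>0,\qquad g_y(1-2y)+2g_z(w-z)>0.\tag{7}$$
If $|y|\ge2z$, then (6) contradicts the first inequality when $y>0$ and the second when $y<0$. Thus $|y|<2z\le1/4$, which implies $|g_z|\le3\alpha z$ and $z\le2w\mu$.

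Now (7) gives $|g_y|\le4w|g_z|$. The step can therefore occur only on the event
$$\mathcal B=\{|\alpha y+\beta z|\le12w\alpha z\}.$$
It also follows that $\langle g,v_2-x\rangle\le18w\alpha z$ and $\|x-v_2\|\ge3/4$. Hence $\gamma\le6.4w^2\alpha\mu\le\mu/5$. The new weight is at least $\mu-\gamma\ge e^{-8w^2\alpha}\mu$.

*Frank-Wolfe steps toward $0$ or $v_1$.* These multiply $\mu$ by $1-\gamma$. A step toward $0$ is never full. A full step toward $v_1$ would require $y\ge1$. But then (6) gives $\langle g,v_1\rangle>0$, so $v_1$ is not selected. Thus $\mu$ stays positive.

Suppose $x_k\to0$. Then the steps toward $v_1$ have $\gamma\to0$. A nonzero step toward $0$ requires
$$0<\langle g,u\rangle\le2\langle g,x\rangle\le2(z/w)\langle g,u\rangle,$$
where $u$ is the away vertex. This forces $z\ge w/2$, so it happens only finitely often. Writing $\mu_k$ for the weight of $v_2$ at iteration $k$, we conclude that on $\{x_k\to0\}$,
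$$\log\mu_k\ge-8w^2\sum_{j<k}\alpha_j\mathbf 1_{\mathcal B_j}-o(k).\tag{8}$$

*Frequency of $\mathcal B$.* Put $M=m\sigma\ge30/w$. Given the past and $n$, the variable $m\beta$ is a sum of $n$ independent signs. It takes any one value with probability at most $C/\sqrt{n+1}$. The event $\mathcal B$ confines it to an interval of length $24w(M+n)\ge1$.

The binomial variable $n$ satisfies $\mathbb E(M+n)^4\le CM^4$ and $\mathbb E(n+1)^{-1}\le1/M$. By Cauchy-Schwarz,
$$\mathbb E_j[\alpha_j\mathbf 1_{\mathcal B_j}]\le\frac{Cw}m\,\mathbb E\frac{(M+n)^2}{\sqrt{n+1}}\le C\sigma w\sqrt{m\sigma}.$$
Apply the strong law for bounded martingale differences to (8). Since $h_k\ge\frac\sigma2w^2\mu_k^2$, the claim follows on $\{x_k\to0\}$. On the complement, the limit superior is zero. ∎

### 4.2 Loss of Convergence

**Theorem 4.** *Let $\mathcal P$ be the convex hull of the origin and the standard basis vectors $v_1,v_2,v_3$ of $\mathbb R^3$. There is $c>0$ such that, whenever $1\le m\le c\kappa$, some interpolating finite sum with $L/\sigma=\kappa$ has $\mathbb P(x_k\to x^*)=0$ for ASFW started at $v_1$.*

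*Proof.* Let $t$ be a small absolute constant with $1/t$ an integer. Put $c=t^2/100$, $L=100$ and $\sigma=100/\kappa\le t^2/m$. Let
$$w_1=(3,-2,-2),\qquad w_2=(-2,3,-2),\qquad w_3=(-2,-2,3).$$
The sum has $3m/t$ terms. Three *heavy* terms equal $\frac\sigma2\|x\|^2+\frac12\langle w_i,x\rangle^2$, and the others equal $\frac\sigma2\|x\|^2$.

Let $\ell$ be the coordinate sum of the iterate $x$, and write its next value as $(1+Y)\ell$. Let $n$ count the heavy samples in the batch. It is binomial with mean $t$. Since $\|g\|\le(\sigma+17n/m)\ell$,
$$|Y|\le0.3(t^2+n)/m\le1/2.\tag{9}$$
Thus $\ell$ stays positive and $\log\ell$ has bounded increments.

Suppose that $\ell\le t^2$ and that the batch has exactly one heavy sample, with index $i$. Put $\zeta_i=\langle w_i,x\rangle/\ell\in[-2,3]$. Up to $O(t^2)$, the score $(m/\ell)\langle g,v-x\rangle$ equals $3\zeta_i$ at $v_i$, $-2\zeta_i$ at the other basis vectors, and $0$ at the origin. There are three cases.

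- If $\zeta_i<-t$, ASFW takes a Frank-Wolfe step toward $v_i$.
- If $\zeta_i>t$, then $v_i$ has weight at least $\zeta_i\ell/3$, and ASFW takes an away step from it.
- If $|\zeta_i|\le t$, then $\|g\|=O(t\ell/m)$.

In the first two cases the untruncated step size is $(3|\zeta_i|+O(t^2))\ell/(100m)$. This is less than $\gamma_{\max}$, and the step changes $\ell$ by $\pm\gamma(1-\ell)$. In all three cases, therefore,
$$100mY=-3\zeta_i+O(t).$$
Given $n=1$, the index $i$ is uniform. We have $\sum_i\zeta_i=-1$ and $9\zeta_i^2\le81$. Using $\log(1+Y)\ge Y-Y^2$, we obtain
$$\mathbb E_k[\log(1+Y)\mid n=1]\ge\frac{1-0.81-O(t)}{100m}.$$
Furthermore, $\mathbb P(n=1)\ge t(1-t)$ and $\mathbb E[n\mathbf 1_{n\ge2}]\le\mathbb E[n(n-1)]\le t^2$. By (9), batches with $n\ne1$ contribute at least $-2t^2/m$ to the expectation. Hence, for small enough $t$,
$$\mathbb E_k\log(1+Y)\ge\frac t{1000m}\qquad\text{whenever }\ell\le t^2.$$
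On the event that $\ell_k\le t^2$ for all large $k$, the martingale strong law would give $\log\ell_k\to+\infty$. That event therefore has probability zero. ∎

On this simplex, Theorems 2 and 4 show that the worst-case batch size needed for convergence itself has order $L/\sigma$.

## 5 Conclusion and Future Work

The batch growth that ASFW and PSFW need is determined by the sample gradients at the minimizer. Geometric growth is necessary exactly when these gradients fluctuate along the face exposed by $\nabla F(x^*)$. In every other case, polylogarithmically many samples suffice.

Our proofs concern the explicit step size of [1] and do not cover line search. The constants in Theorem 1 depend on the instance, including its number of vertices. Two thresholds remain open: the exact logarithmic constant for PSFW, and the dependence on $D/\delta$ of the batch size needed for convergence alone under interpolation.
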